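\documentclass{article}
\usepackage{ijcai27}
\usepackage{times}
\usepackage{url}
\usepackage[hidelinks]{hyperref}
\usepackage[utf8]{inputenc}
\usepackage[small]{caption}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{booktabs}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\parity}{\operatorname{par}}
\title{Observing with Slack: Sharp Complexity Thresholds in Horn Abduction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Choosing the fewest variables that must be observed to select a Horn explanation is known to be $\Sigma_4^P$-complete when contexts are circuit-defined. We determine how much slack makes this problem easier. Given $n$ source variables, the task is to distinguish instances where observing $n^\alpha$ variables suffices from instances where no $n^\beta$ variables can be left unobserved. For fixed rational $\alpha,\beta\in(0,1)$, this task is $\Sigma_4^P$-complete if $\alpha+\beta>1$ and $\Pi_3^P$-complete otherwise. We also classify the cases with a zero exponent. Hardness holds for unrestricted contexts, acyclic rules with at most two body atoms, and instances where full observation suffices. Unless the polynomial hierarchy collapses, no polynomial-time algorithm with a sufficiency oracle approximates the minimum within $N^{1-\varepsilon}$, where $N$ is the input length and $\varepsilon>0$ is fixed. Such algorithms attain ratio $O(n/\log n)$, which is optimal under an exponential-time hypothesis for four quantifier blocks. The reductions arrange the source variables so that a single report refutes every commitment that an oversized observation set makes available.
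\end{abstract}

\section{Introduction}

An abductive reasoner that sees only part of its situation must choose hypotheses that work in every situation compatible with what it sees. Yang~\shortcite{yang} calls a set of observed variables \emph{sufficient} when such a choice always exists. For Horn theories with circuit-defined contexts, Yang proves that testing sufficiency is $\Pi_3^P$-complete and that selecting a sufficient set within a budget is $\Sigma_4^P$-complete.

The second result depends on an exact budget. Consider two commitments, each enabled by its own sensor, and a mode bit that decides which commitment works. Neither commitment works in both modes. With one spare observation, however, the reasoner reads both sensors and the mode, and switches commitments as needed. The fourth quantifier block encodes a commitment made before the report arrives, and a little slack lets the reasoner postpone it.

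We ask how much slack really removes that block. Let $\tau$ be the least size of a sufficient set among $n$ source variables. The problem $\Gap[a,b]$ is to distinguish $\tau\le a$ from $\tau>n-b$. In the first case $a$ observations suffice. In the second, hiding any $b$ variables destroys sufficiency. We show that the answer is governed by the product $ab$.

Take $a=\lfloor n^\alpha\rfloor$ and $b=\lfloor n^\beta\rfloor$ for fixed rational $\alpha,\beta\in(0,1)$. Our main result, Theorem~\ref{thm:main}, states that $\Gap[a,b]$ is $\Sigma_4^P$-complete if $\alpha+\beta>1$ and $\Pi_3^P$-complete if $\alpha+\beta\le1$. Thus the full hardness of selection remains when the alternatives are that $n^{0.01}$ observations suffice or that $(1-o(1))n$ are necessary. With a zero exponent the problem is complete for $\Sigma_2^P$, $\Pi_2^P$, or the promise version of $\mathrm S_2^P$. All hardness results use deterministic many-one reductions and keep the restrictions of Yang's theorem: unrestricted contexts, acyclic rules, and bodies of size at most two.

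The gap also limits algorithms that can test sufficiency for free. Unless the polynomial hierarchy collapses, they cannot approximate $\tau$ in polynomial time within $N^{1-\varepsilon}$, for input length $N$ and any fixed $\varepsilon>0$. They can achieve ratio $O(n/\log n)$ and solve every gap with $ab=O(n\log n)$. Both bounds are optimal if formulas with four quantifier blocks require exponential time even with a $\Sigma_3^P$ oracle (Theorem~\ref{thm:threshold}).

The proofs accept that a large observation set enables many commitments. We distribute the source variables so that each enabled commitment receives its own challenge, all within one report. At the same time, the few variables that remain hidden must carry an arbitrary final reply. We call such an arrangement a \emph{layout} and give two constructions.

\section{Background and Related Work}

Eiter and Gottlob~\shortcite{eg} classify propositional abduction with fully known background facts. The model used here, its exact complexity, and the translation of circuits into Horn theories are due to Yang~\shortcite{yang}. That work identifies sufficient sets with the transversals of a canonical hypergraph, so $\tau$ is a transversal number. It does not consider approximation. We also borrow from its reduction the device of making an explanation predict the sensors on which it relies.

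Simas~\shortcite{simas} selects inputs that determine a fixed response. That problem is $\Sigma_2^P$-complete on circuit-defined state spaces. On Boolean products it has no polynomial-time $o(N/\log N)$ approximation unless $\mathrm P=\mathrm{NP}$, although a sufficiency oracle solves it exactly there. Our approximation bounds hold in the presence of such an oracle. Robust optimization with information discovery has the same four stages of observing, revealing, deciding, and completing \cite{vgy}. With budgeted cost uncertainty it is NP-complete \cite{cgop}.

The closest technique is that of Umans~\shortcite{umans}, who encodes witnesses by their neighborhoods in a disperser to obtain $\Sigma_2^P$-hardness of approximation. The dispersers of Ta-Shma, Umans, and Zuckerman~\shortcite{tuz} raise the ratio to $N^{1-\varepsilon}$ for problems such as succinct set cover. Our footprints follow this idea. In those problems, however, the universally quantified bits are auxiliary inputs that cannot be selected. Here both universal blocks must be carried by the source variables themselves. Challenges are charged to the budget, and replies can be spied on by an oversized observation set. Layouts address these two difficulties. Approximation factors at which complexity drops are also known for VC dimension \cite{mu} and DNF minimization \cite{du}.

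Several other ingredients are established ideas. Dispersers yield matchings in work on short lists of programs \cite{bmvz,teutsch,zimand}. Our use of a disperser in reverse adapts an error-reduction idea of Gradwohl et al.~\shortcite{gkrt}. Storing many values in a sparse random linear system is a standard retrieval method \cite{dp}. Our reply maps are a list version of zero-error dispersers for bit-fixing sources \cite{gs}, built from classical hashing \cite{cw,fks}. The approximation algorithm uses partitioning, as in Halld\'orsson~\shortcite{hall}.

\section{Observation Selection with Slack}

\subsection{Contexts and sufficient schemes}

We follow the definitions of Yang~\shortcite{yang}. A \emph{context} is a map $c:X\to\{0,1\}$ on the source variables, and it contributes the facts $F_c=\{x^{c(x)}:x\in X\}$. A Horn theory $T$ has bodies made of source atoms, hypotheses from a set $H$, and derived atoms. Each head is a derived atom or $\bot$. The theory is \emph{acyclic} if the graph leading from body atoms to heads is acyclic.

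\begin{definition}[Instances and sufficiency]
An instance is $\mathcal P=(X,H,T,g,C)$, where $g$ is a derived atom and $C\subseteq\{0,1\}^X$ is the set of contexts accepted by a given circuit. A set $S\subseteq H$ is valid at $c$ if the least Horn closure of $F_c\cup S$ under $T$ contains $g$ and omits $\bot$. A scheme $O\subseteq X$ partitions $C$ into cells according to the report $c|_O$. It is sufficient if each cell has one set $S$ valid at all of its contexts.
\end{definition}

Write $n=|X|$, let $N\ge n$ be the encoding length, and let $\tau$ be the least size of a sufficient scheme, with $\tau=\infty$ if there is none. Logarithms are binary.

Supersets of sufficient schemes are sufficient. Validity is decidable in polynomial time \cite{dg}. Sufficiency says that for every $c\in C$ some $S$ is valid at every $c'\in C$ with $c'|_O=c|_O$, so it lies in $\Pi_3^P$. Since it is $\Pi_3^P$-complete \cite{yang}, a sufficiency oracle is equivalent to a $\Sigma_3^P$ oracle.

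An instance is \emph{plain} if $C=\{0,1\}^X$, the theory is acyclic with at most two atoms per body, and $X$ is sufficient. Our upper bounds cover all instances. Our lower bounds use only plain ones.

\subsection{Gaps and approximation}

\begin{definition}[Gap selection]
Let $a,b$ be positive integer functions of $n$, computable in time polynomial in $n$. The promise problem $\Gap[a,b]$ has yes-instances with $\tau\le a$ and no-instances with $\tau>n-b$. Only instances with $a,b\le n/4$ are considered.
\end{definition}

A promise problem belongs to a class if some language in the class separates its two sides. For symmetric alternation \cite{rs,canetti} we use the promise class $\mathrm{prS}_2^P$. It requires a polynomial-time referee, taking two polynomial-length certificates, such that $\exists y\forall z$ the referee accepts on yes-instances and $\exists z\forall y$ it rejects on no-instances. An algorithm \emph{approximates $\tau$ within $r$} if it returns a number between $\tau$ and $r\tau$.

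\begin{example}[One spare observation]\label{ex:spare}
Let $X=\{x_0,x_1,z\}$, with all contexts allowed. Take four mutually exclusive hypotheses $h_{A,t}$, for $A,t\in\{0,1\}$, and the rules
\[
g\leftarrow h_{A,t},\ x_A^{t},\ z^{A}.
\]
Commitment $A$ requires reading $x_A$ and works only when $z=A$. No scheme of size two is sufficient, reflecting the falsity of $\exists A\forall z\,(A=z)$. Yet $X$ is sufficient, because $\forall z\exists A\,(A=z)$ is true.
\end{example}

The two commitments in Example~\ref{ex:spare} share the challenge $z$. If each had its own challenge bit, one report could defeat both. With exponentially many commitments, private challenge variables are too numerous, and they must be shared in a controlled way.

\section{Observation Layouts}

\subsection{From one commitment to many candidates}

Fix $m\ge1$ and call the strings $A\in\{0,1\}^m$ \emph{candidates}. Throughout this section, contexts range over all of $\{0,1\}^X$.

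\begin{definition}[Layout]\label{def:layout}
An $(m,a,b)$-layout on $X$ consists of
\begin{itemize}
\item a footprint $U_A\subseteq X$ of size at most $a$ for each candidate $A$;
\item challenge maps $\chi_{A,1},\ldots,\chi_{A,J}$ from contexts to $\{0,1\}^m$, each depending only on $c|_{U_A}$;
\item reply maps $\rho_1,\ldots,\rho_I$ from contexts to $\{0,1\}^m$.
\end{itemize}
For $W\subseteq X$, put $\mathcal A_W=\{A:U_A\cap W=\varnothing\}$. Every $W$ of size $b$ must satisfy two conditions.
\begin{description}
\item[(L1)] For any strings $B_A\in\{0,1\}^m$, $A\in\mathcal A_W$, there is one context $c$ such that each $A\in\mathcal A_W$ has an index $j$ with $\chi_{A,j}(c)=B_A$.
\item[(L2)] There is an index $i$ such that, for every context $c$ and every $D\in\{0,1\}^m$, some context $c'$ agreeing with $c$ outside $W$ has $\rho_i(c')=D$.
\end{description}
\end{definition}

Think of $W$ as the hidden variables and $\mathcal A_W$ as the commitments still available. Condition (L1) challenges all of these commitments at once. Condition (L2) leaves the reply free after the report is fixed.

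A \emph{circuit} for a layout takes $(A,c)$ and outputs the indicator vector of $U_A$ together with all values $\chi_{A,j}(c)$ and $\rho_i(c)$. We write $\ell=m+\lceil\log n\rceil$. All constants hidden in $\ell^{O(1)}$ are absolute.

\subsection{Keeping replies hidden}

\begin{lemma}[Reply maps]\label{lem:reply}
If $4m^2\le b\le n$, one can construct, in time polynomial in $n$, a list of $\ell^{O(1)}$ reply maps satisfying (L2). Each is computed by $O(n)$ gates.
\end{lemma}

\begin{proof}
Identify $X$ with $\{0,\ldots,n-1\}$ and put $w=4m^2$. For each prime $q$ among the first $w^2\ell$ primes, and all $u,v\in\{0,\ldots,q-1\}$, let
\[
f(x)=((ux+v)\bmod q)\bmod m.
\]
Include the map whose $j$th bit, for $0\le j<m$, is the parity of the values $c(x)$ with $f(x)=j$. These primes have magnitude $\ell^{O(1)}$, which bounds the length of the list.

Given $W$, choose $W_0\subseteq W$ of size $w$. Its elements have fewer than $w^2$ positive differences, each with at most $\ell$ prime divisors. Some listed prime $q$ therefore divides none of them. The elements of $W_0$ are distinct modulo $q$, so $q\ge w\ge m$.

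For uniform $u,v$, the values $f(x)$, $x\in W_0$, are pairwise independent. Each equals a given $j$ with probability at least $\lfloor q/m\rfloor/q\ge1/(2m)$. The number of $x\in W_0$ with $f(x)=j$ thus has mean $\mu\ge2m$ and variance at most $\mu$. By Chebyshev's inequality, it vanishes with probability at most $1/(2m)$. A union bound over $j$ gives an $f$ mapping $W_0$ onto $\{0,\ldots,m-1\}$. For this $f$, each output bit can be flipped separately by flipping one variable of $W$.
\end{proof}

\subsection{Explicit layouts}

We use the following theorem of Ta-Shma, Umans, and Zuckerman~\shortcite{tuz}, with error $1/8$; see also Theorem~3 of Zimand~\shortcite{zimand}. For all $\ell\ge2$ and $0\le i\le\ell$, there is a bipartite graph with left side $\{0,1\}^\ell$, left degree $\ell^{O(1)}$, and at least $2^i/\ell^{O(1)}$ right vertices, in which every set of $2^i$ left vertices is adjacent to at least $7/8$ of the right side. The neighbors of a left vertex are computable in time $\ell^{O(1)}$, uniformly in $\ell$ and $i$.

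\begin{lemma}[Normalized dispersers]\label{lem:disperser}
For some $d=\ell^{O(1)}$ and every $0\le i\le\ell$, there is a bipartite graph $G_i$ with left side $\{0,1\}^\ell$, left degree at most $d$, and exactly $4\cdot2^i$ right vertices, in which every set of $2^i$ left vertices has at least $3\cdot2^i$ neighbors. Neighbors are computable in time $\ell^{O(1)}$.
\end{lemma}

\begin{proof}
Let the cited graph have $M$ right vertices, and put $M'=4\cdot2^i$. If $M<M'$, replace each right vertex by $\lceil M'/M\rceil=\ell^{O(1)}$ copies. This preserves the fraction $7/8$, so we may assume $M\ge M'$. Number the right vertices consecutively and merge those congruent modulo $M'$. Each class has at least $M/(2M')$ members. A set missing at most $M/8$ vertices misses at most $M'/4$ classes.
\end{proof}

\begin{theorem}[Explicit layouts]\label{thm:explicit}
If $8m^2\le b\le n$, there is an $(m,a,b)$-layout with
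\[
a\le(n/b)\,\ell^{O(1)},\qquad I,J\le\ell^{O(1)}.
\]
A circuit for it with $n\ell^{O(1)}$ gates is constructible in deterministic time polynomial in $n$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:reply} supplies the reply maps. Let $K=2^k$ be the largest power of two with $8mK\le b$, so that $K>b/(16m)$ and $k\le\ell$. Take $G_0,\ldots,G_k$ with disjoint right sides. Regard both candidates and source variables as left vertices, by padding their binary names to length $\ell$.

\emph{Construction.} There are fewer than $8K$ right vertices in total, and $8Km\le n$. We can therefore assign to the right vertices pairwise disjoint \emph{mailboxes} of $m$ source variables each. List the neighbors of $A$ in $G_0,\ldots,G_k$, repeating entries to reach length $J=(k+1)d$. Let $\chi_{A,j}(c)$ be the content of the mailbox of the $j$th neighbor.

Call a right vertex of $G_k$ \emph{heavy} if it is adjacent to more than $nd/K$ source variables, and \emph{light} otherwise. At most $nd$ edges of $G_k$ leave source variables, so fewer than $K$ vertices are heavy. The footprint $U_A$ contains the mailboxes of all neighbors of $A$. It also contains every source variable that shares a light neighbor with $A$ in $G_k$. Hence
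\[
|U_A|\le Jm+d\cdot\frac{nd}{K}\le Jm+16md^2\,\frac nb .
\]

\emph{Few candidates survive.} Let $|W|=b\ge K$, and suppose that $|\mathcal A_W|\ge K$. In $G_k$, both $W$ and $\mathcal A_W$ have at least $3K$ neighbors among $4K$ right vertices. They have at least $2K$ common neighbors, one of which is light. It is adjacent to some $x\in W$ and some $A\in\mathcal A_W$. Then $x\in U_A$, a contradiction. Thus $|\mathcal A_W|<K$.

\emph{Survivors receive separate challenges.} Consider a nonempty subset of $\mathcal A_W$ of size $h$, and choose $i\le k$ with $2^i\le h<2^{i+1}$. In $G_i$ alone, the subset has at least $3\cdot2^i>h$ neighbors. Hall's theorem matches the members of $\mathcal A_W$ to distinct neighbors. Write $B_A$ in the mailbox matched to $A$, and set the remaining variables arbitrarily. This proves (L1).

\emph{Circuit size.} The $J$ neighbors of $A$ are computed with $\ell^{O(1)}$ gates. Compare each of them with each of the fewer than $n$ right vertices. The bit $[x\in U_A]$ is a disjunction of at most $(d+1)J$ comparisons, concerning the owner of the mailbox containing $x$ and the light neighbors of $x$. Each challenge map selects a mailbox by the same comparisons, using $O(n)$ gates. The total is $n\ell^{O(1)}$. Light vertices are identified during construction by listing the neighbors of all source variables.
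\end{proof}

\subsection{Layouts with smaller footprints}

The factor $\ell^{O(1)}$ is harmless for polynomial gaps, but it would obscure the logarithmic threshold of Section~\ref{sec:threshold}. It can be replaced by $O(m)$ if the construction may use an oracle.

\begin{theorem}[Linear layouts]\label{thm:linear}
If $32m\le b\le n$, there is an $(m,128mn/b,b)$-layout with $J=1$ and $I=n$. A circuit for it is constructible in deterministic time polynomial in $n$ with a $\Sigma_2^P$ oracle.
\end{theorem}

\begin{proof}
Choose $p=2^{-r}\le1$ with $32m/b\le p<64m/b$, and put $L=\lceil n/(16m)\rceil$. We describe a layout by a seed of polynomial length, show that a random seed works, and then find one with the oracle.

\emph{Construction.} The seed contains $n(r+m)$ polynomials of degree less than $L$ over $\mathbb F_{2^m}$. This field can be constructed in polynomial time \cite{shoup}. Evaluate the polynomials at $A$ and retain the first bit of each value. For a uniform seed, the resulting strings are uniform and independent for any set of at most $L$ candidates.

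Allocate $r+m$ of these bits to each $x\in X$. Put $x$ in $U_A$ if the first $r$ bits vanish, which has probability $p$. Read the other $m$ bits as a vector $v_{A,x}\in\mathbb F_2^m$. The single challenge map is
\[
\chi_A(c)=\sum_{x\in U_A}c(x)\,v_{A,x}.
\]
The seed also contains $n$ binary $m\times n$ matrices, which act as linear reply maps. Call the seed \emph{good} if it has the following four properties.

\emph{(i) Every footprint has size at most $2pn$.} Since $pn\ge32m$, Chernoff's inequality and a union bound show that this fails with probability at most $2^me^{-32m/3}<0.01$.

\emph{(ii) Every $W$ of size $b$ has $|\mathcal A_W|<L$.} A union bound over $W$ and $L$ distinct candidates, using $n\le16mL$ and $pb\ge32m$, bounds the failure probability by
\[
2^n\,2^{mL}(1-p)^{bL}\le(2^{17}e^{-32})^{mL}<0.01.
\]

\emph{(iii) For $1\le h<L$, distinct candidates $A_1,\ldots,A_h$, and nonzero $\lambda_1,\ldots,\lambda_h\in\mathbb F_2^m$, the linear form $\sum_j\langle\lambda_j,\chi_{A_j}(c)\rangle$ is not identically zero.} Fix these data and let $u=\min(ph,1)$. The coefficient of $c(x)$ is a sum of $h$ independent bits, each equal to one with probability $p/2$. It vanishes with probability
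\[
\frac{1+(1-p)^h}{2}\le\frac{1+e^{-u}}2\le1-\frac u4 .
\]
The $n$ coefficients are independent. Moreover $nu\ge16mh$, because $np\ge32m$ and $h<n/(16m)$. All coefficients therefore vanish with probability at most $e^{-4mh}$. There are at most $2^{2mh}$ choices of the data for each $h$, so the failure probability is at most
\[
\sum_{h\ge1}(4e^{-4})^{mh}<0.08.
\]

\emph{(iv) For every $W$ of size $b$, some reply matrix has rank $m$ on the columns in $W$.} One matrix fails for one $W$ only if a nonzero vector is orthogonal to $b$ random columns. This has probability at most $2^{m-b}$. The failure probability of (iv) is thus at most $2^n2^{(m-b)n}<0.01$.

The four bounds sum to less than one, so good seeds exist. For a good seed, (i) gives $|U_A|\le128mn/b$. By (ii) and (iii), the coordinates of the linear map $c\mapsto(\chi_A(c))_{A\in\mathcal A_W}$ are linearly independent. That map is onto, which proves (L1). Property (iv) gives (L2).

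A violation of any of the four properties has a witness checkable in time polynomial in $n$. Goodness is therefore in coNP, and deciding whether a prefix extends to a good seed is in $\Sigma_2^P$. Prefix search finds a good seed, from which the circuit is built directly.
\end{proof}

\section{Computational Complexity of Gaps}

\subsection{From layouts to Horn theories}

The next lemma is Lemma~3 of Yang~\shortcite{yang}. We include a proof for completeness.

\begin{lemma}[Circuits as Horn theories]\label{lem:horn}
Let $R(c,\sigma)$ be a circuit whose inputs are a context $c$ and an assignment $\sigma$ to decision bits $y_1,\ldots,y_h$. One can construct in polynomial time an acyclic theory with linearly many rules, bodies of size at most two, and hypotheses $y_j^0,y_j^1$, such that the sets valid at $c$ are exactly the sets $\{y_j^{\sigma(y_j)}:1\le j\le h\}$ with $R(c,\sigma)=1$.
\end{lemma}

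\begin{proof}
Assume that all gates are NAND gates. A gate $v$ with inputs $u,w$ contributes $v^0\leftarrow u^1,w^1$, $v^1\leftarrow u^0$, and $v^1\leftarrow w^0$. For the output gate $o$, add $f_0\leftarrow o^1$. For each $j$, add $\bot\leftarrow y_j^0,y_j^1$ and the rules $f_j\leftarrow f_{j-1},y_j^0$ and $f_j\leftarrow f_{j-1},y_j^1$. Let $g=f_h$. A valid set contains exactly one atom for each decision bit. For any set of this form, induction shows that exactly the correct value atom of every gate is derived. Hence $\bot$ is not derived, and $g$ is derived precisely when $R$ accepts.
\end{proof}

We may thus treat assignments $\sigma$, called \emph{decisions}, as explanations. We reduce from the truth of
\begin{equation}
\Phi=\exists A\,\forall B\,\exists Y\,\forall D\ \varphi(A,B,Y,D),
\label{eq:qbf}
\end{equation}
where each block has $m$ bits and $\varphi$ is a circuit of size $s\ge\max(m,2)$. This problem is $\Sigma_4^P$-complete \cite{stockmeyer,wrathall}.

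Let $\parity_U(c)$ be the parity of $c$ on $U$. Given a layout, take the decision bits $e,t,A,Y_1,\ldots,Y_J$, where $e$ and $t$ are single bits. Define
\begin{equation}
\begin{aligned}
R={}&\bigl[e=1\land t=\parity_X(c)\bigr]\\
&\lor\Bigl[e=0\land t=\parity_{U_A}(c)\\
&\qquad\land\bigwedge_{j\le J}\bigwedge_{i\le I}
\varphi\bigl(A,\chi_{A,j}(c),Y_j,\rho_i(c)\bigr)\Bigr].
\end{aligned}
\label{eq:validity}
\end{equation}
Allow all contexts and apply Lemma~\ref{lem:horn}.

\begin{lemma}[Layout reduction]\label{lem:reduction}
For an $(m,a,b)$-layout with $1\le b\le n$, the resulting instance is plain. If $\Phi$ is true, then $\tau\le a$. If $\Phi$ is false, then $\tau>n-b$.
\end{lemma}

\begin{proof}
Under full observation, the decision $e=1$, $t=\parity_X(c)$ is accepted. The instance is therefore plain.

Suppose that $A$ witnesses $\Phi$, and observe $U_A$. The report determines $\parity_{U_A}(c)$ and every challenge $\chi_{A,j}(c)$. Choose $e=0$, the candidate $A$, and the correct parity. For each $j$, choose $Y_j$ so that $\varphi(A,\chi_{A,j}(c),Y_j,D)$ holds for all $D$. This decision is accepted throughout the cell, so $\tau\le a$.

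Suppose that $\Phi$ is false. For each $A$, fix $B_A$ such that
\begin{equation}
\forall Y\,\exists D\ \neg\varphi(A,B_A,Y,D).
\label{eq:refutation}
\end{equation}
Let $|W|=b$ and let $c$ be the context given by (L1) for these strings. Assume that one decision $(e,t,A,Y_1,\ldots,Y_J)$ is accepted on the entire cell of $c$ under the scheme $X\setminus W$.

Flipping a variable of $W$ stays in the cell and changes $\parity_X$, so $e=0$. Flipping a variable of $U_A\cap W$ would change $\parity_{U_A}$, so $A\in\mathcal A_W$. By (L1), some $j$ has $\chi_{A,j}(c)=B_A$. This challenge is constant on the cell, since it depends only on $U_A$. Equation~\eqref{eq:refutation} supplies $D$ with $\neg\varphi(A,B_A,Y_j,D)$. By (L2), some context $c'$ in the cell and some $i$ have $\rho_i(c')=D$. The decision is rejected at $c'$, a contradiction.

Thus $X\setminus W$ is insufficient for every $W$ of size $b$. Every scheme of size at most $n-b$ is contained in such a set.
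\end{proof}

\begin{theorem}[Gap reductions]\label{thm:reduction}
There is an absolute constant $\kappa$ with the following property. Given $\Phi$, $n$, and $b$, put $\Lambda=(s+\log n)^\kappa$. In each case below, one can construct a plain instance with $n$ source variables such that $\tau>n-b$ if $\Phi$ is false.
\begin{enumerate}
\item[(a)] If $8m^2\le b\le n$, the construction takes deterministic time $(ns)^{O(1)}$, the instance has $N\le n\Lambda$, and $\tau\le\Lambda n/b$ if $\Phi$ is true.
\item[(b)] If $32m\le b\le n$, the construction takes deterministic time $(ns)^{O(1)}$ with a $\Sigma_2^P$ oracle, and $\tau\le128mn/b$ if $\Phi$ is true.
\end{enumerate}
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:reduction} to the layouts of Theorems~\ref{thm:explicit} and~\ref{thm:linear}. The circuit in Equation~\eqref{eq:validity} consists of the layout circuit, $IJ$ copies of $\varphi$, and $O(n+IJ)$ further gates. In case (a), this gives $(n+s)\ell^{O(1)}$ rules. Naming their atoms costs another logarithmic factor, which $\Lambda$ absorbs.
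\end{proof}

\subsection{When slack removes the selection block}

The converse bounds use a short list of sets to hide.

\begin{lemma}[Covering list]\label{lem:cover}
For $1\le a,b\le n/4$, there is a list of at most $n\cdot4^{\lceil4ab/n\rceil}$ sets of $b$ variables such that every set of at most $a$ variables is disjoint from a listed set. The list is constructible in time polynomial in this bound.
\end{lemma}

\begin{proof}
Arrange $2a$ disjoint blocks of $w=\lfloor n/(2a)\rfloor\ge n/(4a)$ variables around a cycle. Put $j=\lceil b/w\rceil\le\lceil4ab/n\rceil$. Since $aw\ge n/4\ge b$, we have $j\le a$. Each of the $2a$ starting positions defines a window of $2j$ consecutive blocks. For each window and each choice of $j$ of its blocks, list $b$ variables from the chosen blocks. This gives at most $2a\cdot4^j$ sets.

A set of at most $a$ variables avoids at least $a$ blocks. Each block belongs to $2j$ of the $2a$ windows. By averaging, some window contains at least $j$ avoided blocks.
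\end{proof}

If $\tau\le a$, the complement of some listed set contains a sufficient scheme and is itself sufficient. If $\tau>n-b$, no such complement is sufficient. Hence $\Gap[a,b]$ reduces to a disjunction of $n\cdot4^{\lceil4ab/n\rceil}$ sufficiency tests. Trying all candidates in Theorem~\ref{thm:reduction}(b) takes $2^m$ steps with $m=\Theta(ab/n)$, which is the same exponent up to a constant factor.

\subsection{Classification of polynomial gaps}

\begin{theorem}[Gap classification]\label{thm:main}
Fix rational $\alpha,\beta\in[0,1)$, and let $a=\lfloor n^\alpha\rfloor$ and $b=\lfloor n^\beta\rfloor$. Under deterministic polynomial-time many-one reductions, $\Gap[a,b]$ is
\begin{enumerate}
\item $\Sigma_4^P$-complete if $\alpha+\beta>1$;
\item $\Pi_3^P$-complete if $\alpha,\beta>0$ and $\alpha+\beta\le1$;
\item $\Sigma_2^P$-complete if $\alpha=0<\beta$;
\item $\Pi_2^P$-complete if $\beta=0<\alpha$;
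\item $\mathrm{prS}_2^P$-complete if $\alpha=\beta=0$.
\end{enumerate}
In every case, hardness holds for plain instances.
\end{theorem}

\begin{proof}
In the reductions for cases 1--4, we take $n=s^q$ for a sufficiently large constant integer $q$, where $s\ge2$ is the size of the quantified circuit. In particular, $a,b\le n/4$.

\emph{Case 1.} Guessing a scheme and testing sufficiency places the condition $\tau\le a$ in $\Sigma_4^P$. For hardness, note that $\beta>0$, so $b\ge n^\beta/2\ge8m^2$ for large $q$. Apply Theorem~\ref{thm:reduction}(a). A false formula gives $\tau>n-b$. A true formula gives
\[
\tau\le\Lambda n/b\le2\bigl((q+1)s\bigr)^\kappa\,n^{1-\beta}\le n^\alpha .
\]
The last inequality holds for all $s\ge2$ once $q$ is large, because $n^{\alpha+\beta-1}=s^{q(\alpha+\beta-1)}$. As $\tau$ is an integer, $\tau\le a$.

\emph{Case 2.} Here $ab\le n$, so Lemma~\ref{lem:cover} gives a disjunction of at most $256n$ sufficiency tests. The class $\Pi_3^P$ is closed under such disjunctions, since their quantifiers can be merged block by block.

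For hardness, start from $\forall B\exists Y\forall D\,\varphi$ and ensure that $m\le a$ and $4m^2\le b$. Use Equation~\eqref{eq:validity} with the block $A$ deleted, so that there is only one candidate. Its footprint is a fixed set $U$ of $m$ variables, and its only challenge map is $c\mapsto c|_U$. Condition (L1) is immediate, and Lemma~\ref{lem:reply} gives (L2). The proof of Lemma~\ref{lem:reduction} yields $\tau\le m$ for true formulas and $\tau>n-b$ for false ones.

\emph{Case 3.} Here $a=1$. Guess a scheme with at most one variable and a hypothesis set for each of its at most two reports. Then check all contexts universally. This is a $\Sigma_2^P$ procedure. For hardness, start from $\exists Y\forall D\,\varphi$ and use the construction of case~2 with $B$ deleted and $U=\varnothing$. True formulas give $\tau=0$, and false formulas give $\tau>n-b$.

\emph{Case 4.} Here $b=1$, so it suffices to decide whether some scheme $X\setminus\{x\}$ is sufficient. Its cells have at most two contexts, which can be checked directly. Each of these $n$ tests is in $\Pi_2^P$, as is their disjunction. For hardness, start from $\forall B\exists Y\,\varphi$ and use the construction of case~2 with $D$ and the reply maps deleted. True formulas give $\tau\le m\le a$. For a false formula, the argument of Lemma~\ref{lem:reduction} needs only $W\ne\varnothing$ and takes $c'=c$. Hence $\tau>n-1$.

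\emph{Case 5.} The first certificate is a scheme with at most one variable and a hypothesis set for each report. The second lists a context $c_x$ for every $x\in X$. For each $x$, the referee considers $c_x$ and its copy with $x$ flipped. It accepts if the first certificate is well formed and prescribes a valid set at each of these $2n$ contexts that belongs to $C$.

On a yes-instance, a correct first certificate is always accepted. On a no-instance, choose $c_x$ in a cell of $X\setminus\{x\}$ with no common valid set. Any proposed scheme omits some $x$, prescribes one set throughout that cell, and is rejected.

For hardness, let $\varphi(Y,D)$ be the circuit of a referee on a given input, with $D$ padded to at least four bits. Identify $X$ with the bits of $D$, and apply Lemma~\ref{lem:horn} to
\[
[e=1\land t=\parity_X(c)]\ \lor\ [e=0\land\varphi(Y,c)].
\]
The instance is plain. If $\exists Y\forall D\,\varphi$, then $\tau=0$. If some $D$ refutes all $Y$, only decisions with $e=1$ are accepted at the context $D$. Such a decision fails when any variable is flipped, so $\tau=n$.
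\end{proof}

Case~1 implies the lower bound in Theorem~4 of Yang~\shortcite{yang} by taking the budget to be $a$. Table~\ref{tab:gaps} summarizes the classification.

\begin{table}[t]
\centering\small
\begin{tabular}{ll}
\toprule
Exponents in $[0,1)$ & Complete for\\
\midrule
$\alpha+\beta>1$ & $\Sigma_4^P$\\
$\alpha,\beta>0$ and $\alpha+\beta\le1$ & $\Pi_3^P$\\
$\alpha=0<\beta$ & $\Sigma_2^P$\\
$\beta=0<\alpha$ & $\Pi_2^P$\\
$\alpha=\beta=0$ & $\mathrm{prS}_2^P$\\
\bottomrule
\end{tabular}
\caption{Distinguishing $\tau\le\lfloor n^\alpha\rfloor$ from $\tau>n-\lfloor n^\beta\rfloor$, for fixed rational exponents and circuit-defined contexts.}
\label{tab:gaps}
\end{table}

\section{Approximation, Thresholds, and Scope}

\subsection{Ratios in the input length}

The instances of Theorem~\ref{thm:reduction}(a) can be given nearly linear length. Hardness can therefore be measured against the whole input, including the Horn theory.

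\begin{corollary}[Near-linear inapproximability]\label{cor:approx}
For every fixed $\varepsilon\in(0,1)$, approximating $\tau$ within $N^{1-\varepsilon}$ is $\Sigma_4^P$-hard on plain instances. A polynomial-time algorithm with a $\Sigma_3^P$ oracle achieving this ratio would collapse the polynomial hierarchy to $\mathrm P^{\Sigma_3^P}$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:reduction}(a) with $n=2s^q$ and $b=n/2$. Choose the constant $q$ so that $b\ge8m^2$ and $4\Lambda^2\le n^\varepsilon$ for all $s\ge2$. If $\Phi$ is true, the approximation is at most
\[
(n\Lambda)^{1-\varepsilon}\cdot2\Lambda\le2\Lambda^2n^{1-\varepsilon}\le n/2 .
\]
If $\Phi$ is false, it is at least $\tau>n/2$. The algorithm would thus give $\Sigma_4^P\subseteq\mathrm P^{\Sigma_3^P}$.
\end{proof}

Since $n\le N$, the same conclusion holds for ratio $n^{1-\varepsilon}$.

\subsection{The logarithmic threshold}\label{sec:threshold}

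Locating the threshold up to constant factors requires a quantitative assumption. The formula in Equation~\eqref{eq:qbf} can be decided in time $2^ms^{O(1)}$ by asking a $\Sigma_3^P$ oracle about each $A$. By analogy with the exponential-time hypothesis \cite{ip}, we consider the following statement.

\begin{quote}
\textbf{Hypothesis E.} For some $\eta>0$, no deterministic algorithm with a $\Sigma_3^P$ oracle decides all formulas of the form~\eqref{eq:qbf} in time $2^{\eta m}s^{O(1)}$.
\end{quote}

\begin{theorem}[Threshold for oracle algorithms]\label{thm:threshold}
Consider deterministic polynomial-time algorithms with a sufficiency oracle.
\begin{enumerate}
\item They solve $\Gap[a,b]$ whenever $ab=O(n\log n)$. For every fixed $\gamma>0$ and all $n\ge2$, they find a sufficient scheme of size at most $\lceil n/(\gamma\log n)\rceil\,\tau$ whenever $\tau$ is finite.
\item Assume Hypothesis E. They cannot solve $\Gap[a,b]$ if $ab=\omega(n\log n)$ and $a,b\le n/4$ for all large $n$. Nor can they approximate $\tau$ within $o(n/\log n)$. Both statements hold on plain instances.
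\end{enumerate}
\end{theorem}

\begin{proof}
For $ab=O(n\log n)$, the list in Lemma~\ref{lem:cover} has polynomial length. For approximation, partition $X$ into $h=\lceil\gamma\log n\rceil$ possibly empty blocks of size at most $\lceil n/h\rceil$. Test all $2^h\le2n^\gamma$ unions of blocks and return a smallest sufficient one. The union of the blocks meeting an optimal scheme is sufficient and has size at most $\lceil n/h\rceil\tau$.

For part~2, suppose that one of the two algorithms exists. Composing it with Theorem~\ref{thm:reduction}(b) takes time $O((ns)^q)$ with a $\Sigma_3^P$ oracle, where the constant $q$ does not depend on our choice of $n$. Given any rational $\eta>0$, choose
\[
n=2^{\lceil\eta m/q\rceil}.
\]
Then $\log n=\Theta(m)$ and the running time is $O(2^{\eta m}s^q)$. It remains to show that the composition decides $\Phi$ for all large $m$, since bounded $m$ can be handled by exhaustive search.

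For the gap algorithm, use $b=b(n)$. As $ab/n=\omega(m)$, we have $a\ge128mn/b$ for large $m$. Together with $a\le n$, this gives $b\ge32m$, so the reduction applies. It maps true formulas to yes-instances and false formulas to no-instances.

For the approximation algorithm, use $b=n/2$, which is at least $32m$ for large $m$. A true formula gives $\tau\le256m$, so the returned value is $o(n/\log n)\cdot256m=o(n)$. A false formula gives a value above $n/2$. In both cases $\Phi$ is decided, contradicting Hypothesis E.
\end{proof}

\subsection{Interpretation and limits}

A procedure that verifies observation schemes does little to help design small ones in the worst case. Under Hypothesis E, testing unions of logarithmically many blocks already gives the best order of approximation. The difficulty also affects a designer who merely wants to remove a few sensors. Taking $\alpha=1-\varepsilon/2$ and $\beta=\varepsilon$, for rational $\varepsilon\in(0,1)$, shows that it is $\Sigma_4^P$-hard to tell whether almost all variables can be hidden or fewer than $n^\varepsilon$ can.

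Hypothesis E is used only in Theorem~\ref{thm:threshold}(2), and we do not derive it from the strictness of the polynomial hierarchy. The classification itself is unconditional. Our lower bounds use exponentially many contexts and derivations of unbounded depth. They do not address listed contexts, bounded-depth theories, or sequential observation.

\section{Conclusion}

With circuit-defined contexts, observation selection retains all four quantifier blocks under very large slack. For positive rational exponents below one, the gap between $n^\alpha$ and $n-n^\beta$ is $\Sigma_4^P$-complete when $\alpha+\beta>1$ and $\Pi_3^P$-complete otherwise. Layouts give the hardness by challenging all available commitments in one report, while covering lists remove the outer block on the other side of the threshold. Under Hypothesis E, polynomial-time algorithms with a sufficiency oracle stop at $ab=\Theta(n\log n)$ and at ratio $\Theta(n/\log n)$. Whether bounded-depth theories admit better approximation remains open.

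\end{document}
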